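# Asymptotically optimal approximation of a common solution to a generalized mixed equilibrium problem and a fixed point problem for a nonexpansive semigroup

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a viscosity method with memory for finding a common solution, assumed to exist, of a monotone generalized mixed equilibrium problem and the fixed point problem of a nonexpansive semigroup in Hilbert space. It contains the method of Djafari-Rouhani, Farid and Kazmi, and it converges strongly to the same point without their bounded variation conditions. We then determine the cost of an approximate solution. Let $R$ bound the initial distance to the solution set. We ask for a point with normalized equilibrium residual at most $\varepsilon$, within distance $\rho\ge0$ of a point that the semigroup moves by at most $\delta s$ in every time $s\ge h$. As $(\varepsilon+2\rho)/R\to0$, an anchored variant of the method, followed by a short correction, uses at most $(1+o(1))R^2/(\varepsilon(\varepsilon+2\rho))$ resolvent steps and semigroup time $(1+o(1))R^2/(\delta(\varepsilon+2\rho))$. In infinite dimension, if also $\delta h=o(\varepsilon+2\rho)$, no deterministic method with a bounded number of queries improves either leading term. An analogous result holds for two nonexpansive mappings with unequal tolerances.

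*2020 Mathematics Subject Classification.* 47H20, 47J25, 47H09, 90C60.

*Key words and phrases.* Generalized mixed equilibrium problem, nonexpansive semigroup, viscosity method, oracle complexity.

## 1. Introduction

In what follows, $H$ is a real Hilbert space, $C\subseteq H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$.

A *nonexpansive semigroup* on $C$ is a family $\Im=\{T(s):s\ge0\}$ of nonexpansive self-mappings of $C$ with continuous orbits, $T(0)=I$ and $T(s+t)=T(s)T(t)$. Its fixed point problem (FPP) asks for
$$x\in\operatorname{Fix}(\Im):=\bigcap_{s\ge0}\operatorname{Fix}(T(s)).\tag{1.1}$$

Given $F,\phi:C\times C\to\mathbb R$ and $A:H\to H$, the generalized mixed equilibrium problem (GMEP) asks for $x\in C$ with
$$F(x,y)+\langle Ax,y-x\rangle+\phi(y,x)-\phi(x,x)\ge0\qquad\forall y\in C.\tag{1.2}$$
The case $A=0$, $\phi=0$ is the equilibrium problem of Blum and Oettli [2], and the case $F=\phi=0$ is a variational inequality. We write $\Gamma$ for the set of common solutions of (1.1) and (1.2). We work under Assumption 3.1 below. In particular, $A$ is $\alpha$-inverse strongly monotone and $\Gamma\ne\emptyset$. The solutions of (1.2) are then the fixed points of $J_r=T_r(I-rA)$, where $T_r$ is the equilibrium resolvent.

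In 2006, Marino and Xu [15] proved strong convergence of the scheme
$$x^{n+1}=\alpha_n\gamma f(x^n)+(I-\alpha_nB)Tx^n$$
for a nonexpansive $T$, a contraction $f$ and a strongly positive $B$. In the same year Suzuki [22] approximated solutions of (1.1) implicitly, using integral means over a fixed interval. In 2010, Cianciaruso, Marino and Muglia [5] combined integral means with an equilibrium resolvent.

In 2016, Djafari-Rouhani, Farid and Kazmi [9] considered, for a weakly contractive $f$, the scheme
$$\begin{cases}u^n=J_{r_n}J_{r_n}x^n,\\ z^n=\beta_nu^n+(1-\beta_n)\dfrac1{t_n}\displaystyle\int_0^{t_n}T(s)u^n\,ds,\\ x^{n+1}=P_C[\alpha_n\gamma f(x^n)+(I-\alpha_nB)z^n].\end{cases}\tag{1.3}$$
Their Theorem 4.1 asserts strong convergence to the point $z^*\in\Gamma$ satisfying
$$\langle(B-\gamma f)z^*,z^*-z\rangle\le0\qquad\forall z\in\Gamma.\tag{1.4}$$
It imposes variation conditions on all four parameter sequences and gives no rate. For a single strongly quasi-nonexpansive mapping in place of $\Im$, Sulaver [21] recently obtained convergence without variation conditions, even for certain vanishing $r_n$.

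For one nonexpansive mapping, the quantitative theory is well developed. Sabach and Shtern [19] proved an $O(1/n)$ residual bound for viscosity iterations. Lieder [13] obtained the bound $2R/(n+1)$ for Halpern's iteration, where $R$ is the initial distance to the fixed points, and Park and Ryu [17] proved it optimal.

For two mappings, the closest published estimate known to us is that of Leuştean and Pinto [12, Proposition 3.9]: both residuals fall below a common tolerance $\varepsilon$ after $O(R^2/\varepsilon^2)$ steps. Suppose we want $\|x-J_rx\|\le\varepsilon$ and $\|x-T(h)x\|\le\delta h\le\varepsilon$. That estimate gives $O(R^2/(\delta h)^2)$ resolvent steps and semigroup time $O(R^2/(\delta^2h))$. Both bounds blow up as $h\to0$.

In this paper we add memory terms to (1.3). Theorem 4.1 proves strong convergence of the resulting method and contains [9, Theorem 4.1]. Our main results, Theorems 4.2 and 5.1, concern its cost. Suppose that $J_r$ is $\nu$-averaged and $\operatorname{dist}(x^0,\Gamma)\le R$. We seek $x\in H$ and $y\in C$ such that
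$$\|x-J_rx\|\le\nu\varepsilon,\qquad\|x-y\|\le\rho,\qquad\|T(s)y-y\|\le\delta s\quad\forall s\ge h.\tag{1.5}$$
Here $\varepsilon,\delta,h>0$ and $\rho\ge0$; the choice $\rho=0$ asks for a single point. Let $N$ be the number of evaluations of $J_r$, and let $\tau$ be the total time for which the semigroup is run. For deterministic methods with a bounded number of queries in infinite dimension, the least worst-case values are
$$N\sim\frac{R^2}{\varepsilon(\varepsilon+2\rho)},\qquad\tau\sim\frac{R^2}{\delta(\varepsilon+2\rho)}\tag{1.6}$$
as $(\varepsilon+2\rho)/R\to0$ and $\delta h/(\varepsilon+2\rho)\to0$. Thus $N$ does not depend on $\delta$, the time is linear in $1/\delta$, and neither depends on $h$.

One method attains both values at once. It takes $f$ constant and $B=I$, averages several equilibrium steps when $\varepsilon$ is much smaller than $\rho$, and ends with a short correction. For general $f$ and $B$ we prove convergence and, under further conditions, a rate, but no sharp constant.

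## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence.

**Definition 2.1.** A mapping $U:H\to H$ is called

(i) *$\nu$-averaged*, where $0<\nu\le1$, if $I-\nu^{-1}(I-U)$ is nonexpansive;

(ii) *$\alpha$-inverse strongly monotone* if $\langle Ux-Uy,x-y\rangle\ge\alpha\|Ux-Uy\|^2$ for all $x,y$;

(iii) *weakly contractive* if $\|Ux-Uy\|\le\|x-y\|-\psi(\|x-y\|)$ for all $x,y$, where $\psi$ is continuous and strictly increasing with $\psi(0)=0$;

(iv) *strongly positive* with coefficient $\bar\gamma>0$ if it is bounded and linear and $\langle Ux,x\rangle\ge\bar\gamma\|x\|^2$ for all $x$.

**Lemma 2.1** ([1, Chapter 4]). *If $U:C\to H$ is nonexpansive, $x_n\in C$, $x_n\rightharpoonup x$ and $x_n-Ux_n\to0$, then $Ux=x$.*

**Lemma 2.2** (see [9, Lemma 2.7]). *Let $\alpha_n\in(0,1)$ with $\sum\alpha_n=\infty$, and let $\Psi$ be continuous and strictly increasing on $[0,\infty)$ with $\Psi(0)=0$. If $q_n\ge0$, $\limsup c_n\le0$ and $q_{n+1}\le q_n-\alpha_n\Psi(q_n)+\alpha_nc_n$, then $q_n\to0$.*

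The next lemma combines Kōmura's generation theorem with Minty's theorem.

**Lemma 2.3** ([3, Chapters II–IV]). *A nonexpansive semigroup on $C$ is generated by a maximal monotone operator $\mathcal A\subseteq C\times H$. For $(y,g)\in\mathcal A$, $x\in C$ and $s\ge0$, we have $\|T(s)y-y\|\le s\|g\|$ and*
$$\|T(s)x-y\|^2\le\|x-y\|^2-2\int_{(0,s]}\langle g,T(\sigma)x-y\rangle\,d\sigma.\tag{2.1}$$
*For each $z\in H$ and $L>0$ there is $(y,g)\in\mathcal A$ with $y+Lg=z$.*

We also use *discrete semigroups* $T(j)=S^j$, where $S:H\to H$ is nonexpansive. For these, $C=H$, times are integers, and time integrals use counting measure. The estimates and the last assertion of Lemma 2.3 remain true with the maximal monotone operator $\mathcal A=I-S$. Indeed, for $g=y-Sy$, expanding $\|Sx-y+g\|^2\le\|x-y\|^2$ gives (2.1) with $s=1$, and the general case follows by summation.

Inequality (2.2) below underlies the analyses in [8, 13]. For estimates of the type (2.4), see [18].

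**Lemma 2.4.** *Let $U$ be a nonexpansive self-mapping of a Hilbert space, and put*
$$y_{j+1}=\frac{y_0+(j+1)Uy_j}{j+2},\qquad g_j=y_j-Uy_j.$$
*For $j\ge1$,*
$$\tfrac j2\|g_j\|^2\le\langle g_j,y_0-y_j\rangle.\tag{2.2}$$
*If $Up=p$ and $\|y_0-p\|\le R$, then*
$$\|g_j\|\le2R/j,\qquad2\langle g_j,y_j-p\rangle\le R^2/j.\tag{2.3}$$
*For every $y$,*
$$\|y_j-y\|\le\|y_0-y\|+\tfrac j2\|y-Uy\|,\qquad\|g_j\|\le\|y-Uy\|+\tfrac4j\|y_0-y\|.\tag{2.4}$$

*Proof.* We may take $y_0=0$. Then
$$y_{j+1}-y_j=-\frac{y_{j+1}}{j+1}-g_j=-\frac{y_j+(j+1)g_j}{j+2}.$$
Nonexpansiveness gives $2\langle g_{j+1}-g_j,y_{j+1}-y_j\rangle\ge\|g_{j+1}-g_j\|^2$. Pair $g_{j+1}$ with the first expression above and $g_j$ with the second. This shows that $(j+1)\big(\frac j2\|g_j\|^2+\langle g_j,y_j\rangle\big)$ is nonincreasing. It vanishes at $j=0$, which proves (2.2).

By (2.2), $0\le2\langle g_j,y_j-p\rangle\le2R\|g_j\|-j\|g_j\|^2$, and (2.3) follows. The first part of (2.4) follows by induction from $\|Uy_j-y\|\le\|y_j-y\|+\|y-Uy\|$. The second follows from the first, because (2.2) gives $\|g_j\|\le\frac2j\|y_0-y_j\|$. ∎

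## 3. Resolvents, integral means and a cyclic mapping

We use the following hypotheses throughout.

**Assumption 3.1.** Put $G(x,y)=F(x,y)+\phi(y,x)-\phi(x,x)$. For all $x,y\in C$:

1. $G(x,x)=0$ and $G(x,y)+G(y,x)\le0$;
2. $G(\cdot,y)$ is upper semicontinuous on line segments;
3. $G(x,\cdot)$ is convex and lower semicontinuous.

Moreover, $A$ is $\alpha$-inverse strongly monotone for some $\alpha>0$, and $\Gamma\neq\emptyset$.

Conditions 1–3 follow from [9, Assumption 3.1]. By [6, Lemma 2.12], for $r>0$ and $z\in H$ there is exactly one point $u=T_rz\in C$ with
$$G(u,y)+\tfrac1r\langle y-u,u-z\rangle\ge0\qquad\forall y\in C,\tag{3.1}$$
and $T_r$ is firmly nonexpansive.

**Lemma 3.1.** *The fixed points of $J_r=T_r(I-rA)$ are the solutions of (1.2). If $r\le2\alpha$, then $J_r$ is $\frac{2\alpha}{4\alpha-r}$-averaged. If $0<s\le r$, then $\|x-J_sx\|\le\|x-J_rx\|$.*

*Proof.* The first claim is immediate from (3.1). The second is the composition rule [1, Proposition 4.44] for the $\frac12$-averaged mapping $T_r$ and the $\frac r{2\alpha}$-averaged mapping $I-rA$. When $r=2\alpha$ it only asserts nonexpansiveness.

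For the third claim, put $a=x-J_rx$ and $b=x-J_sx$. Adding the two instances of (3.1) gives $\langle a-b,a/r-b/s\rangle\le0$. Hence $(\|a\|-\|b\|)(\|a\|/r-\|b\|/s)\le0$, which excludes $\|b\|>\|a\|$. ∎

For a continuous or discrete semigroup, $t>0$ and $0<\eta\le1$, define the nonexpansive mapping $M_t:H\to C$ by
$$M_tx=(1-\eta)T(t)P_Cx+\frac\eta t\int_{(0,t]}T(s)P_Cx\,ds.$$
Write this as $\int T(s)P_Cx\,d\pi(s)$, with $\pi$ a probability measure on $(0,t]$, and put
$$V_t(x)=\int\|T(s)P_Cx-M_tx\|^2\,d\pi(s).$$

Part (ii) of the next theorem turns a small residual of $M_t$ into a slowly moving point, with almost no loss when $\eta$ is small. Its use of a resolvent is in the spirit of the Brøndsted–Rockafellar property in [4].

**Theorem 3.1.** *Let $x\in H$, $z=M_tx$, $e=\|x-z\|$ and $V=V_t(x)$.*

(i) *For $p\in\operatorname{Fix}(\Im)$ we have $V\le\|x-p\|^2-\|z-p\|^2$. In continuous time, $\|T(s)z-z\|\le4\sqrt{V/\eta}$ for $0\le s\le t/2$.*

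(ii) *There is $y\in C$ with $\|x-y\|\le17e/\eta^2$ and $\|T(s)y-y\|\le(1+3\eta)se/t$ for all $s$. Consequently $\operatorname{Fix}(M_t)=\operatorname{Fix}(\Im)$, and*
$$\|T(s)P_Cx-x\|\le\Big(\frac{34}{\eta^2}+(1+3\eta)\frac st\Big)e.\tag{3.2}$$

*Proof.* Put $u(s)=T(s)P_Cx$. For every $y$, the variance identity and the Cauchy–Schwarz inequality give
$$\int\|u-y\|^2d\pi=\|z-y\|^2+V,\qquad\int_{(0,t]}\|u(\sigma)-z\|\,d\sigma\le t\sqrt{V/\eta}.\tag{3.3}$$

(i) The first claim follows by taking $y=p$. For the second, average the inequality $\|T(s)z-z\|\le\|z-u(\sigma)\|+\|u(\sigma+s)-z\|$ over $\sigma\in(0,t/2)$.

(ii) Let $L=4t/\eta^2$, and choose $(y,g)\in\mathcal A$ with $z-y=Lg$. Apply (2.1) to $P_Cx$ and integrate against $\pi$. Since $\int s\,d\pi\ge(1-\eta/2)t$, (3.3) yields
$$\begin{aligned}\big(L^2+(2-\eta)tL\big)\|g\|^2+V&\le\|x-y\|^2+2t\|g\|\sqrt{V/\eta}\\&\le(e+L\|g\|)^2+V+t^2\|g\|^2/\eta.\end{aligned}$$
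Because $\eta tL/2=2t^2/\eta$, we have
$$L^2+(2-\eta)tL-t^2/\eta\ge\big(L+(1-\tfrac34\eta)t\big)^2.$$
Thus $t\|g\|\le e/(1-\frac34\eta)\le(1+3\eta)e$, and $\|x-y\|\le e+L\|g\|\le17e/\eta^2$. Lemma 2.3 gives the bound on $\|T(s)y-y\|$. Finally, $\|T(s)P_Cx-x\|\le2\|x-y\|+\|T(s)y-y\|$, which proves (3.2). ∎

The point $y$ is not computed in this proof. The following correction provides a computable substitute.

**Lemma 3.2.** *Let $x\in H$, $e=\|x-M_tx\|$ and $h>0$, with $h=1$ in discrete time. Running the semigroup for total time at most $69t/\eta^3$, in a number of runs depending only on $t,h,\eta$, one can compute $\hat x\in C$ such that*
$$\|\hat x-x\|\le172e/\eta^3,\qquad\|T(s)\hat x-\hat x\|\le(1+4\eta)^2se/t\quad\forall s\ge h.$$

*Proof.* Write $\lceil68/\eta^3\rceil t=jb$ with $j$ an integer. Take $b=1$ in discrete time and $0<b\le\eta^3h/34$ in continuous time. Let $\hat x$ be the $j$th iterate of Lemma 2.4 for $U=M_b$ and $y_0=P_Cx$.

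The point $y$ of Theorem 3.1(ii) satisfies $\|y-M_by\|\le(1+3\eta)be/t$ and $\|P_Cx-y\|\le17e/\eta^2$. By (2.4),
$$\|\hat x-x\|\le\frac{34e}{\eta^2}+\frac{2jbe}t\le\frac{172e}{\eta^3},\qquad\|\hat x-M_b\hat x\|\le(1+4\eta)\frac{be}t.$$
In discrete time $M_1=S$, and the conclusion follows. In continuous time, apply (3.2) to $\hat x$ with $b$ in place of $t$, and use $34b/\eta^2\le\eta s$. ∎

We now construct the mapping behind the method. Let $S,S':H\to H$ be nonexpansive with a common fixed point $p$. Fix integers $k,l\ge1$ and put $m=k+l$. Let $\theta,\theta'\in(0,1]$, $\kappa\in[0,1]$ and
$$0\le8m^2\mu\le\min\{1-\theta,1-\theta'\}.\tag{3.4}$$
Set $(S_i,\theta_i,\kappa_i)=(S,\theta,0)$ for $i\le k$, and $(S_i,\theta_i,\kappa_i)=(S',\theta',\kappa)$ for $k<i\le m$.

Let $\mathcal H$ be the Hilbert space of triples $X=(x,d,w)\in H\times H^m\times H$ with $\sum d_i=0$, normed by
$$\|X\|^2=\|x\|^2+\mu^{-1}\Big(\sum\|d_i\|^2+\|w\|^2\Big).$$
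When $\mu=0$ we require $d=0$ and $w=0$, and identify $\mathcal H$ with $H$. Starting from $v_0=x$, put
$$u_i=v_{i-1}+\kappa_iw,\qquad a_i=u_i-S_iu_i,\qquad v_i=v_{i-1}-\theta_ia_i+d_i\qquad(1\le i\le m).$$
With $\bar v=\frac1m\sum_{i=1}^mv_i$ and $g=w+\sum\kappa_i\theta_ia_i$, define
$$WX=\big(v_m,\ (d_i-\mu(v_i-\bar v))_{i=1}^m,\ w-\mu g\big).\tag{3.5}$$
The point $Z=(p,0,0)$ is fixed by $W$.

The corrections $d_i$ resemble Spingarn's multipliers [20] and the stored gradients of SAGA [7]. Here they keep the points $v_i$ close together. The variable $w$ allows $S$ and $S'$ to be evaluated at different points.

**Theorem 3.2.** (i) *The mapping $W$ is nonexpansive. With*
$$\ell_i=\|u_i-p\|^2-\|S_iu_i-p\|^2,\qquad Q=\sum\big(\theta_i(1-\theta_i)\|a_i\|^2+\|d_i\|^2\big)+2\|w\|^2,$$
*we have*
$$\|X-Z\|^2-\|WX-Z\|^2\ge\sum\theta_i\ell_i+Q/2.\tag{3.6}$$

(ii) *Suppose that $\mu>0$, $\theta'=\theta$ and $\|x^0-p\|\le R$. Define $X^n=(x^n,d^n,w^n)$ by*
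$$X^0=(x^0,0,0),\qquad X^{n+1}=\frac{X^0+(n+1)WX^n}{n+2}.\tag{3.7}$$
*Put $y^n=x^n+\kappa w^n$, $c=\frac1k+\frac1l+2\theta\kappa^2$ and $\zeta_n=R/\sqrt{\theta cn}$. There is a constant $K$, depending only on $k,l,\theta,\mu$, such that for $n\ge1$*
$$\begin{aligned}\|x^n-Sx^n\|&\le\zeta_n/k+KR/n,\\ \|y^n-S'y^n\|&\le\zeta_n/l+KR/n,\\ \|x^n-y^n\|&\le\theta\kappa^2\zeta_n+KR/n.\end{aligned}\tag{3.8}$$
*Both $x^n$ and $y^n$ converge strongly to the common fixed point nearest to $x^0$.*

*Proof.* (i) Take two inputs. In this part, each vector denotes the difference of its values for the two inputs, and $Q$ is formed from these differences. Put $\ell_i=2\langle a_i,u_i\rangle-\|a_i\|^2$, which is nonnegative because $S_i$ is nonexpansive. When the second input is $Z$, these are the quantities $Q$ and $\ell_i$ of the statement.

Expanding $\|v_i-d_i\|^2=\|v_{i-1}-\theta_ia_i\|^2$ gives
$$\begin{aligned}\|v_{i-1}\|^2-\|v_i\|^2={}&\theta_i\ell_i+\theta_i(1-\theta_i)\|a_i\|^2+\|d_i\|^2\\&-2\langle d_i,v_i\rangle-2\kappa_i\theta_i\langle a_i,w\rangle.\end{aligned}$$
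Put $E=\sum\|v_i-\bar v\|^2+\|g\|^2$. Since $\sum d_i=0$, the last two components of (3.5) decrease the squared norm by $2\sum\langle d_i,v_i\rangle+2\langle w,g\rangle-\mu E$. When we add these identities, the inner products cancel:
$$\|X\|^2-\|WX\|^2=\sum\theta_i\ell_i+Q-\mu E.\tag{3.9}$$
Moreover,
$$\sum\|v_i-\bar v\|^2\le\sum\|v_i-v_0\|^2\le2m^2\sum\big(\theta_i\|a_i\|^2+\|d_i\|^2\big),$$
and $\|g\|^2\le2\|w\|^2+2m\sum\theta_i\|a_i\|^2$. Hence $E\min_i(1-\theta_i)\le4m^2Q$, so (3.4) gives $\mu E\le Q/2$. Both claims now follow from (3.9).

(ii) Now let the vectors be those belonging to $X=X^n$, and put $\omega=\|X-WX\|$. By (3.5),
$$\omega^2=\|x-v_m\|^2+\mu E.\tag{3.10}$$
Inequality (2.3) gives $\omega\le2R/n$. Together with (3.9) for the inputs $X$ and $Z$, it also gives
$$Q\le\|X-Z\|^2-\|WX-Z\|^2+\omega^2=2\langle X-WX,X-Z\rangle\le R^2/n.\tag{3.11}$$

Below, the constants in $O(\omega)$ depend only on $k,l,\theta,\mu$. By (3.10), $g=O(\omega)$ and $v_i=x+O(\omega)$ for every $i$. Therefore $d_i=\theta a_i+O(\omega)$, and
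$$a_i=x^n-Sx^n+O(\omega)\quad(i\le k),\qquad a_i=y^n-S'y^n+O(\omega)\quad(i>k).$$
Put $q=k(x^n-Sx^n)$. The relations $\sum d_i=0$ and $g=O(\omega)$ give
$$y^n-S'y^n=-q/l+O(\omega),\qquad w=\kappa\theta q+O(\omega).\tag{3.12}$$
The quantity $\sqrt Q$ is a norm of the tuple $((a_i),(d_i),w)$. Substitute the preceding relations and use $\theta(1-\theta)+\theta^2=\theta$ to obtain
$$\sqrt Q=\sqrt{\theta c}\,\|q\|+O(\omega).$$
Since $c\ge1/k$, (3.11) yields $\|q\|\le\zeta_n+O(\omega)$. Together with (3.12), this proves (3.8).

Finally, $\theta<1$ by (3.4). So (3.6) shows that the fixed points of $W$ are exactly the triples $(z,0,0)$ with $Sz=S'z=z$. By Wittmann's theorem [24], the iteration (3.7) converges strongly to the fixed point of $W$ nearest to $X^0$. ∎

## 4. Explicit viscosity iterative method with memory

Let $f:H\to H$ be weakly contractive, let $B$ be strongly positive with coefficient $\bar\gamma$, and let $0<\gamma\le\bar\gamma$. Fix integers $k,l\ge1$, put $m=k+l$, and fix $\lambda>0$, $\mu\ge0$, $\kappa\in[0,1]$ and $\eta\in(0,1]$. Let $\Omega=H$. If $\mu=0$ and $\lambda\le1$, we also allow $\Omega=C$.

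Starting from $x^0\in\Omega$ and $d_i^0=w^0=0$, define
$$\left\{\begin{aligned}v_0^n&=x^n,\\ v_i^n&=v_{i-1}^n-\lambda(I-J_{r_n})v_{i-1}^n+d_i^n&&(1\le i\le k),\\ b_i^n&=(1-\beta_n)(I-M_{t_n})(v_{i-1}^n+\kappa w^n)&&(k<i\le m),\\ v_i^n&=v_{i-1}^n-b_i^n+d_i^n&&(k<i\le m),\\ x^{n+1}&=P_\Omega[\alpha_n\gamma f(x^n)+(I-\alpha_nB)v_m^n],\\ d_i^{n+1}&=(1-\alpha_n\bar\gamma)\big[d_i^n-\mu\big(v_i^n-\tfrac1m\textstyle\sum_{j=1}^mv_j^n\big)\big],\\ w^{n+1}&=(1-\alpha_n\bar\gamma)\big[w^n-\mu\big(w^n+\kappa\textstyle\sum_{i>k}b_i^n\big)\big].\end{aligned}\right.\tag{4.1}$$

**Theorem 4.1.** *Let Assumption 3.1 hold, and suppose that*

(i) *$\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;*

(ii) *$\beta_n\ge0$, $\sup\beta_n<1$, $\inf t_n>0$ and $\inf r_n>0$;*

(iii) *for some $\nu\in(0,1]$ with $\lambda\nu<1$, the mapping $J_{r_n}$ is $\nu$-averaged for all large $n$;*

(iv) *$8m^2\mu\le\min\{1-\lambda\nu,\beta_n\}$ for all $n$.*

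*Then $x^n$ converges strongly to the unique solution $z^*\in\Gamma$ of (1.4).*

*Suppose in addition that $f$ is $L_f$-Lipschitz, that $\alpha_n=a/(n+n_0)$ with $a(\bar\gamma-\gamma L_f)>1$, that $r_n=r$, $t_n=t$ and $\beta_{n+1}-\beta_n=O(n^{-2})$, and that either $l=1$ or $\inf\beta_n>0$. Then*
$$\|x^n-J_rx^n\|+\sup_{s\ge0}\frac{\|T(s)P_Cx^n-x^n\|}{1+s}=o(n^{-1/2}).\tag{4.2}$$

*Proof.* If $\|x-y\|\ge1$, divide the segment $[x,y]$ into equal pieces of length between $1$ and $2$ (compare [23]). This shows that, with $\varrho=1-\psi(1)/2<1$,
$$\|f(x)-f(y)\|\le\varrho\|x-y\|+1\qquad\forall x,y\in H.$$
Thus $B-\gamma f$ is coercive. It is also Lipschitz and strictly monotone. The variational inequality of such an operator on a nonempty closed convex set has exactly one solution [10, Chapter III], so $z^*$ is well defined. Put $\xi=\gamma f(z^*)-Bz^*$.

From now on $n$ is large. Let $W_n$ be the mapping (3.5) for
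$$S=I-\nu^{-1}(I-J_{r_n}),\qquad S'=M_{t_n},\qquad\theta=\lambda\nu,\qquad\theta'=1-\beta_n.$$
On $\mathcal H$ define $\mathbf f(x,d,w)=(f(x),0,0)$ and $\mathbf B(x,d,w)=(Bx,\bar\gamma d,\bar\gamma w)$. Put $X^n=(x^n,d^n,w^n)$, $Y^n=W_nX^n$ and $Z=(z^*,0,0)$. Then
$$X^{n+1}=\mathbf P[\alpha_n\gamma\mathbf fX^n+(I-\alpha_n\mathbf B)Y^n],\tag{4.3}$$
where $\mathbf P$ applies $P_\Omega$ to the first component. By the restriction on $\Omega$, we have $\mathbf PY^n=Y^n$. Set
$$s_n=\|X^n-Z\|,\qquad D_n=s_n^2-\|Y^n-Z\|^2\in[0,s_n^2].$$

We first prove boundedness. Expanding the square gives $\|I-\alpha_n\mathbf B\|\le1-\alpha_n\bar\gamma+\alpha_n^2\|\mathbf B\|^2/2$. Hence
$$s_{n+1}\le\big(1-\tfrac12\bar\gamma(1-\varrho)\alpha_n\big)s_n+\alpha_n(\gamma+\|\xi\|).$$
So $X^n$ and $Y^n$ are bounded, and $X^{n+1}-Y^n=O(\alpha_n)$.

Next we derive a recursive inequality. Put $\tilde\psi(s)=\min\{s/2,\psi(s/2)\}$. Considering separately the cases $\|x^n-z^*\|\le s_n/2$ and $\|x^n-z^*\|>s_n/2$, we get $\|f(x^n)-f(z^*)\|\le s_n-\tilde\psi(s_n)$. Let $\Psi(q)=2\bar\gamma\sqrt q\,\tilde\psi(\sqrt q)$. By (4.3), for some constant $K$,
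$$\begin{aligned}s_{n+1}^2&\le s_n^2-D_n+2\alpha_n\langle\gamma\mathbf fX^n-\mathbf BY^n,Y^n-Z\rangle+K\alpha_n^2\\&\le s_n^2-(1-2\bar\gamma\alpha_n)D_n-\alpha_n\Psi(s_n^2)+2\alpha_n\langle\xi,v_m^n-z^*\rangle+K\alpha_n^2.\end{aligned}$$
Put $q_n=s_n^2-D_n/2\in[s_n^2/2,s_n^2]$. Once $2\bar\gamma\alpha_n\le1/4$, we obtain $q_{n+1}\le q_n-\alpha_n\Psi(q_n)+\alpha_nc_n$, where
$$c_n=2\langle\xi,v_m^n-z^*\rangle-\frac{D_n+D_{n+1}}{4\alpha_n}+K\alpha_n.$$

We show that $\limsup c_n\le0$ by a subsequence argument of the kind used in [14, 21]. Suppose that $c_n\ge c_*>0$ along a subsequence. Along it $D_n+D_{n+1}\to0$, and we may assume $v_m^n\rightharpoonup\hat x$.

Let $u_i^n,a_i^n$ be the vectors occurring in $W_nX^n$, and put $z^n=M_{t_n}u_m^n$. By (3.6) and (ii), along the subsequence,
$$v_m^n-z^n=\beta_na_m^n-\kappa w^n+d_m^n\to0.$$
By (3.6) and Theorem 3.1(i), $V_{t_n}(u_m^n)\to0$, and hence $T(s)z^n-z^n\to0$ for $s\le\frac12\inf t_n$. Lemma 2.1 and the semigroup law give $\hat x\in\operatorname{Fix}(\Im)$.

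We also have $x^{n+1}\rightharpoonup\hat x$. Since $D_{n+1}\to0$, (3.6) gives $x^{n+1}-J_{r_{n+1}}x^{n+1}\to0$. By Lemma 3.1 the same holds with the fixed parameter $\min\{2\alpha,\inf r_n\}$. Lemma 2.1 now gives $\hat x\in\Gamma$. Therefore $c_*\le2\langle\xi,\hat x-z^*\rangle\le0$, a contradiction. By Lemma 2.2, $s_n\to0$.

Finally we prove (4.2), beginning as in [19]. On bounded sets, $W_n$ depends Lipschitz continuously on $\beta_n$. So (4.3) gives
$$\|X^{n+1}-X^n\|\le\Big(1-\frac{a(\bar\gamma-\gamma L_f)}{n+n_0}\Big)\|X^n-X^{n-1}\|+O(n^{-2}).$$
The numerator exceeds $1$, so induction yields $\|X^{n+1}-X^n\|=O(1/n)$. Hence $X^n-Y^n=O(1/n)$ and $D_n\le2s_n\|X^n-Y^n\|=o(1/n)$.

By (3.6), the vectors $w^n$, all $d_i^n$, and $a_1^n,\dots,a_k^n$ are $o(n^{-1/2})$. So is $a_{k+1}^n$. This follows from (3.6) if $\inf\beta_n>0$, and from $\sum\theta_ia_i^n=x^n-v_m^n$ if $l=1$. Since $u_{k+1}^n-x^n=o(n^{-1/2})$, we get $x^n-M_tx^n=o(n^{-1/2})$. Now apply (3.2) and use $x^n-J_rx^n=\nu a_1^n$. ∎

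**Remark 4.1.** Scheme (1.3) is the case $k=2$, $l=1$, $\lambda=\eta=1$, $\mu=0$, $\Omega=C$. The hypotheses of [9, Theorem 4.1] include (i), $\beta_n\in(0,1)$ with $\beta_n\to0$, $0<\liminf r_n\le\limsup r_n<2\alpha$, and $\sum|1-t_{n-1}/t_n|<\infty$. The last condition makes $t_n$ converge to a finite positive limit. By Lemma 3.1, conditions (i)–(iv) therefore hold, so Theorem 4.1 contains that result. The proof in [9] invokes an ergodic lemma that requires $t_n\to\infty$; the proof above does not use it.

We now specify how cost is measured. Counting two resources separately follows the viewpoint of gradient sliding [11].

**Definition 4.1.** Fix $x^0\in H$, $r,R>0$, $\nu\in(0,1]$ and the tolerances in (1.5). A problem is *admissible* if Assumption 3.1 holds, $J_r$ is $\nu$-averaged and $\operatorname{dist}(x^0,\Gamma)\le R$.

A *method* is a deterministic procedure that knows these parameters and $C$. It learns about the problem through adaptively chosen queries of two kinds:

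- an *equilibrium query* at $x\in H$ returns $J_rx$;
- a *semigroup query* $(x,t)\in C\times(0,\infty)$ returns the whole arc $(T(s)x)_{0\le s\le t}$ and takes time $t$.

The total number of queries must have a finite bound independent of the problem. The method is *successful* if its output satisfies (1.5) for every admissible problem. Its costs $N$ and $\tau$ are the suprema, over admissible problems, of the number of equilibrium queries and of the total time.

**Theorem 4.2.** *For every $\chi>0$ there is $c_\chi>0$, depending only on $\chi$, with the following property. If $\varepsilon,\delta,h>0$, $\rho\ge0$ and $\varepsilon+2\rho\le c_\chi R$, then there is a successful method with*
$$N\le\frac{(1+\chi)R^2}{\varepsilon(\varepsilon+2\rho)}\qquad\text{and}\qquad\tau\le\frac{(1+\chi)R^2}{\delta(\varepsilon+2\rho)}.$$

*Proof.* Fix $\eta\in(0,\frac12]$. All constants in $O(\eta)$ below are absolute. Put $\Lambda=\varepsilon+2\rho$, $S_0=I-\nu^{-1}(I-J_r)$ and
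$$t'=\lceil\eta^4\Lambda/\varepsilon\rceil,\qquad t=\eta^4\Lambda/\delta,\qquad e_1=t'\varepsilon,\qquad e_2=t\delta.$$
Then $\eta^4\Lambda\le e_i\le\Lambda$ for $i=1,2$. If $t'>1$, then $e_1\le2\eta^4\Lambda$.

Let $S$ be the mean $M_{t'}$ of the discrete semigroup of $S_0$, and let $S'$ be the mean $M_t$ of $\Im$. By Theorem 3.1, their common fixed point set is $\Gamma$. Run $n=\lceil\eta R^2/\Lambda^2\rceil$ steps of (3.7) with
$$k=\Big\lceil\frac\Lambda{\eta e_1}\Big\rceil,\quad l=\Big\lceil\frac\Lambda{\eta e_2}\Big\rceil,\quad\theta=1-\eta,\quad\mu=\frac\eta{8m^2},\quad\theta\kappa^2=\frac{\eta\rho}\Lambda.$$
Then $\kappa\le1$ and (3.4) holds. When $t'=1$, as happens for $\rho\le\varepsilon$, this iteration is (4.1) with $f\equiv x^0$, $B=I$, $\gamma=\bar\gamma=1$, $\Omega=H$, $\alpha_n=1/(n+2)$, $\lambda=\theta/\nu$ and $\beta_n=\eta$.

We have $k\le(1+\eta)\Lambda/(\eta e_1)$, and likewise for $l$. Therefore
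$$c=\frac1k+\frac1l+2\theta\kappa^2\ge\frac{\eta(e_1+e_2+2\rho)}{(1+\eta)\Lambda}\ge\frac\eta{1+\eta},\qquad\zeta_n\le(1+O(\eta))\frac\Lambda\eta.$$
Since $k,l\le\eta^{-5}+1$, the constant $K$ in (3.8) is bounded in terms of $\eta$ alone. If $\Lambda/R$ is below a threshold depending only on $\eta$, then
$$KR/n\le\eta^5\Lambda,\qquad69/\eta^4\le n\le(1+\eta)\eta R^2/\Lambda^2.$$
Now (3.8) gives
$$\|x^n-Sx^n\|\le(1+O(\eta))e_1,\qquad\|y^n-S'y^n\|\le(1+O(\eta))e_2,$$
and $\|x^n-y^n\|\le\rho+O(\eta)\Lambda$.

Apply Lemma 3.2 to $y^n$ and $\Im$, obtaining $y\in C$. If $t'>1$, apply it also to $x^n$ and the powers of $S_0$, obtaining $x$. If $t'=1$, put $x=x^n$. Each correction moves its point by $O(\eta)\Lambda$. Hence
$$\|x-S_0x\|\le(1+O(\eta))\varepsilon,\qquad\|x-y\|\le\rho+O(\eta)\Lambda,$$
and $\|T(s)y-y\|\le(1+O(\eta))\delta s$ for $s\ge h$.

If $2\rho\ge\varepsilon$, then $\Lambda\le4\rho$, so $\|x-y\|\le(1+O(\eta))\rho$. Otherwise $\Lambda\le2\varepsilon$. In that case move $x$ towards $y$, if necessary, until $\|x-y\|\le\rho$. This changes $\|x-S_0x\|$ by $O(\eta)\varepsilon$. In both cases (1.5) holds with $\varepsilon,\delta,\rho$ multiplied by $1+O(\eta)$.

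Including the corrections, the costs are
$$N\le\Big(nk+\frac{69}{\eta^3}\Big)t'\le(1+O(\eta))\frac{R^2}{\varepsilon\Lambda},\qquad\tau\le\Big(nl+\frac{69}{\eta^3}\Big)t\le(1+O(\eta))\frac{R^2}{\delta\Lambda}.$$
The number of queries is fixed in advance. To meet (1.5) exactly, run the procedure with $\varepsilon,\delta,\rho$ divided by the factor $1+O(\eta)$ found above. This multiplies both cost bounds by $1+O(\eta)$. It remains to choose $\eta$ small in terms of $\chi$. ∎

## 5. Optimality of the method

We use the resisting oracle technique of Nemirovsky and Yudin [16], in a form that allows continuous costs.

**Lemma 5.1.** *Let $(\mathcal E_\sigma)_{\sigma\ge0}$ be an increasing family of closed subspaces of a separable Hilbert space $\mathcal E$. Fix a linear isometry $U_0:\mathcal E_0\to H$ and an infinite-dimensional closed subspace $H'$ orthogonal to its range. Suppose that a problem is attached to each linear isometry $U:\mathcal E\to H$ that extends $U_0$ and maps $\mathcal E_0^\perp$ into $H'$.*

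*Suppose that each query is either free, with an answer independent of $U$, or has a cost $t>0$. In the second case, suppose that whenever the query point $x$ satisfies $U^*x\in\mathcal E_\sigma$, the answer is determined by the query and by $U|_{\mathcal E_{\sigma+t}}$.*

*If a method spends at most $\tau$ on each of these problems, then for some $U$ its output satisfies $U^*x,U^*y\in\mathcal E_\tau$.*

*Proof.* Choose mutually orthogonal infinite-dimensional closed subspaces $H_1,H_2,\dots$ of $H'$. Let $x_j$ be the point of the $j$th paid query, and let $\sigma_j$ be the total cost of the first $j$ paid queries, with $\sigma_0=0$.

On receiving that query, define $U$ on $\mathcal E_{\sigma_j}\ominus\mathcal E_{\sigma_{j-1}}$ as an isometry into $H_j\cap\{x_1,\dots,x_j\}^\perp$. All later choices will also be orthogonal to $x_j$. Hence $U^*x_j\in\mathcal E_{\sigma_{j-1}}$, and the answer is already determined.

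At any stage, $U$ can be completed by mapping $\mathcal E_{\sigma_j}^\perp$ into $H_{j+1}\cap\{x_1,\dots,x_j\}^\perp$. So the answers given so far belong to an actual problem. The method must therefore stop, with $\sigma_j\le\tau$. Complete $U$ in this way, orthogonally to the two output points as well. ∎

**Theorem 5.1.** *Let $H$ be infinite-dimensional, and let $\varepsilon,\delta,h>0$ and $\rho\ge0$. Every successful method satisfies*
$$N\ge\frac{R^2}{\varepsilon(\varepsilon+2\rho+\delta h)}-1\qquad\text{and}\qquad\tau\ge\frac{R^2}{\delta(\varepsilon+2\rho+\delta h)}-2h.$$
*This remains true if only problems with $C=H$, $F=\phi=0$ and affine $A$ and $T(s)$ are considered.*

*Proof.* We may take $x^0=0$. Given a nonexpansive $S:H\to H$, put $C=H$, $F=\phi=0$ and $A=\frac\nu r(I-S)$. Then $A$ is $\frac r{2\nu}$-inverse strongly monotone and $J_r=I-\nu(I-S)$. An equilibrium query is thus an evaluation of $S$, and the first condition in (1.5) reads $\|x-Sx\|\le\varepsilon$.

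Both examples use a shift, as in the lower bound of [17], with one extra coordinate. For an integer $q\ge1$ and a number $e>0$, put
$$b=\frac R{\sqrt q},\qquad a=\frac be,\qquad c_1=\frac{a^2-1}{a^2+1},\qquad c_2=\frac{2a}{a^2+1}.$$
Define $\Phi$ on $\mathbb R^{q+1}$ by
$$\Phi(z_0,\dots,z_q)=\big(c_1z_0+c_2(z_q-b),\ b,\ z_1,\dots,z_{q-1}\big).$$
Since $c_1^2+c_2^2=1$, the mapping $\Phi$ is nonexpansive. It fixes $p=(0,b,\dots,b)$, and $\|p\|=R$.

If $z_q=0$, the zeroth coordinate of $z-\Phi z$ is $2(z_0+ab)/(1+a^2)$. If moreover $\|z-\Phi z\|\le e$ and $2|z_0|\le e'$, then $(1+a^2)e\ge2ab-e'$. Substituting $a=b/e$ gives the implication
$$z_q=0,\quad\|z-\Phi z\|\le e,\quad2|z_0|\le e'\quad\Longrightarrow\quad e(e+e')\ge R^2/q.\tag{5.1}$$

We first bound $N$. Take $q=N+1$, $e=\varepsilon$, $\mathcal E=\mathbb R^{q+1}$ and
$$\mathcal E_\sigma=\{z:z_j=0\text{ for }j>\sigma\}.$$
Then $\Phi\mathcal E_\sigma\subseteq\mathcal E_{\sigma+1}$. Fix orthonormal vectors $w,w'\in H$. Let $U_0$ send the zeroth basis vector to $w$, and let $H'=\{w,w'\}^\perp$.

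Put $S=U\Phi U^*$. Let $T(s)$ rotate $\operatorname{span}\{w,w'\}$ through the angle $\pi s/h$ and fix $H'$ pointwise. The problem is admissible, because $Up\in\Gamma$.

Apply Lemma 5.1 with free semigroup queries and equilibrium queries of cost $1$. For some $U$, the vector $z=U^*x$ has $z_q=0$. Also $\|z-\Phi z\|\le\|x-Sx\|\le\varepsilon$, and
$$2|z_0|\le2\rho+2|\langle y,w\rangle|\le2\rho+\|T(h)y-y\|\le2\rho+\delta h.$$
Now (5.1) gives the bound on $N$.

Next we bound $\tau$, which we may assume finite. Take $q=\lceil\tau/h\rceil+1$, $e=\delta h$ and $\mathcal E=L^2((0,h),ds/h;\mathbb R^{q+1})$. Extend each $z\in\mathcal E$ to $(0,\infty)$ by $z(s+h)=\Phi(z(s))$, and put
$$(T_0(t)z)(s)=z(s+t).$$
The translated function obeys the same recursion, so $T_0$ is a semigroup. Its orbits are continuous, by continuity of translation in $L^2_{\rm loc}$. For $t\le h$,
$$\|T_0(t)z-T_0(t)z'\|^2=\frac1h\int_t^h|z-z'|^2\,ds+\frac1h\int_0^t|\Phi z-\Phi z'|^2\,ds\le\|z-z'\|^2.$$
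Hence $T_0$ is a nonexpansive semigroup. It fixes the constant function $p$, and $T_0(h)z=\Phi\circ z$.

Let $\mathcal E_\sigma$ consist of those $z$ for which $z_j(s)=0$ almost everywhere on $\{s:jh-s>\sigma\}$, for $1\le j\le q$. Then $\mathcal E_0$ is the space of the zeroth coordinate. We claim that
$$T_0(t)\mathcal E_\sigma\subseteq\mathcal E_{\sigma+t}.\tag{5.2}$$
It suffices to consider $t\le h$. Let $z\in\mathcal E_\sigma$ and $jh-s>\sigma+t$. If $s+t<h$, then $z_j(s+t)=0$. If $s+t>h$, then $j\ge2$ and $z_j(s+t)=z_{j-1}(s+t-h)=0$. This proves (5.2).

Fix a linear isometry $U_0:\mathcal E_0\to H$ whose range has an infinite-dimensional orthogonal complement $H'$. Let $\Pi$ be the orthogonal projection onto that range, and put
$$S=I-2\Pi,\qquad T(t)=UT_0(t)U^*+I-UU^*.$$
Again $Up\in\Gamma$, so the problem is admissible. By (5.2), Lemma 5.1 applies with free equilibrium queries.

For some $U$, the function $z=U^*y$ lies in $\mathcal E_\tau$. Since $\tau\le(q-1)h$, this gives $z_q=0$. Moreover,
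$$\|z-\Phi\circ z\|\le\|y-T(h)y\|\le\delta h,\qquad2\|z_0\|=2\|\Pi y\|\le\varepsilon+2\rho.$$
The proof of (5.1) applies unchanged to these $L^2$ norms, because $ds/h$ is a probability measure. Hence $\delta h(\delta h+\varepsilon+2\rho)\ge R^2/q$. Since $qh\le\tau+2h$, the bound on $\tau$ follows. ∎

Theorems 4.2 and 5.1 together prove (1.6). We close with the discrete counterpart, which also covers (1.2) combined with the fixed point problem of a single nonexpansive mapping.

**Corollary 5.1.** *Consider nonexpansive mappings $S_1,S_2:H\to H$ with a common fixed point within distance $R$ of $x^0$. The task is to find $x$ with $\|x-S_ix\|\le\varepsilon_i$ for $i=1,2$, where $\varepsilon_1,\varepsilon_2>0$. Put*
$$N_i^*=\frac{R^2}{\varepsilon_i(\varepsilon_1+\varepsilon_2)}.$$
*For each $\chi>0$, if $(\varepsilon_1+\varepsilon_2)/R$ is below a threshold depending only on $\chi$, one deterministic method solves the task with at most $(1+\chi)N_i^*$ evaluations of $S_i$ for both $i$. If $H$ is infinite-dimensional, every deterministic method with a bounded number of evaluations needs, for each $i$, at least $N_i^*-1$ evaluations of $S_i$ in the worst case.*

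*Proof.* For the upper bound, repeat the proof of Theorem 4.2 with $\rho=0$ and $\Lambda=\varepsilon_1+\varepsilon_2$. For each $S_i$ use the discrete mean of length $t_i=\lceil\eta^4\Lambda/\varepsilon_i\rceil$, and put $e_i=t_i\varepsilon_i$. We still have $\eta^4\Lambda\le e_i\le\Lambda$ and $e_1+e_2\ge\Lambda$.

Correct the $i$th point by Lemma 3.2 when $t_i>1$. After at most $(1+O(\eta))N_i^*$ evaluations of $S_i$, this gives points $x_1,x_2$ with
$$\|x_i-S_ix_i\|\le(1+O(\eta))\varepsilon_i,\qquad\|x_1-x_2\|=O(\eta)\Lambda.$$
Output the point belonging to the smaller tolerance. The larger tolerance is at least $\Lambda/2$, so both residual bounds hold there up to a factor $1+O(\eta)$. Rescale the tolerances as before.

For the lower bound with $i=1$, use the first example of Theorem 5.1 with $S_1=S$, $S_2=T(h)$, $\varepsilon=\varepsilon_1$, $\delta h=\varepsilon_2$ and $\rho=0$. That argument used the semigroup condition only at $s=h$. The case $i=2$ is symmetric. ∎
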